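# A Short Proof of the Corrected Energy Theorem for Complex-Valued Multistate Associative Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given that asynchronous updates never increase the energy of a complex-valued multistate network with Hermitian weights and nonnegative self-couplings. The energy is written in terms of two scalar products. An update moves one to its maximum and the other away from its maximum, so no energy difference has to be calculated. The same argument determines when the decrease is strict. The original strictness claim of Jankowski, Lozowski, and Zurada is known to fail for some networks with zero self-couplings. It is obtained here for every network for which it is true, including all networks with a positive diagonal.**

## I. INTRODUCTION

Recall in a Hopfield memory is explained by an energy function that does not increase as the neurons are updated [1]. Jankowski, Lozowski, and Zurada [2] extended this explanation to neurons whose states are the $K$th roots of unity. Their Theorem 1 assumes Hermitian weights with a nonnegative diagonal. It asserts that an asynchronous update cannot raise the energy, and that the energy stays constant only if the state does. The proof evaluates the energy in two states, subtracts, restores and bounds a diagonal term, and reduces the remainder to an inequality between cosines.

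The second assertion is false as printed. Zhou and Zurada [3] showed that the network may fail to converge when self-couplings vanish. De Castro and Valle [4] recovered convergence by modifying the neuron so that it keeps its state when its input lies on a sector boundary. Their analysis, which extends to hypercomplex networks, rests on the fact that the activation function maximizes a scalar product with the input. The same principle governs the vector neurons of [5].

The shortest earlier route known to us joins this principle to the classical expansion of the energy in the state increment [6], [7], which is carried out for vector states in [8, Lemma A.0.1]. The energy difference is split into a first-order and a second-order term. The maximizing principle controls the first, and the positivity of a square controls the second.

This paper removes the expansion. The maximizing principle is used twice, once for the input of the neuron and once for its old state. The result is the inequality of [2] under its original hypotheses, together with the exact condition for equality. No earlier stability result is used.

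The neuron model is based on the complex-signum function. For an integer $K\ge2$, put $\varphi_0=2\pi/K$ and $z=e^{i\varphi_0}$. For $u\ne0$ and $k=0,\dots,K-1$, define

$$
\operatorname{CSIGN}(u)=z^k\quad\text{if}\quad k\varphi_0\le\arg u<(k+1)\varphi_0. \tag{1}
$$

## II. COMPLEX-VALUED NEURAL NETWORK

The network of [2] has $N$ neurons with states in $S=\{1,z,\dots,z^{K-1}\}$ and complex weights $w_{ij}$. In the state $\vec s=[s_1,\dots,s_N]$, neuron $m$ receives the input

$$
h_m=\sum_j w_{mj}s_j. \tag{2}
$$

An asynchronous update $\vec s\to\vec s\,'$ selects one neuron $m$, leaves the others unchanged, and sets

$$
s'_m=\operatorname{CSIGN}(h_mz^{1/2}),\qquad z^{1/2}=e^{i\varphi_0/2}. \tag{3}
$$

This formula does not cover $h_m=0$. Any fixed convention for choosing $s'_m\in S$ is allowed in that case.

Let

$$
\langle x,u\rangle=\operatorname{Re}(\bar xu)
$$

be the ordinary scalar product in the plane. For $|x|=1$ and fixed $u\ne0$, it decreases strictly as the angle between $x$ and $u$ grows from $0$ to $\pi$. By (1), rule (3) returns a state within the angle $\varphi_0/2$ of $h_m$. The states are spaced $\varphi_0$ apart, so none is closer in angle. Hence

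$$
x=s'_m\ \text{ maximizes }\ \langle x,h_m\rangle\ \text{ over } S. \tag{4}
$$

This also holds, trivially, when $h_m=0$. We say that the update occurs at a *tie* if the old state $s_m$ is a maximizer as well.

## III. NETWORK STABILITY

For a Hermitian synaptic matrix, $w_{ij}=\bar w_{ji}$, the energy is the real number

$$
E(\vec s)=-\frac12\sum_i\sum_j w_{ij}\bar s_is_j. \tag{5}
$$

*Theorem 1:* Let $[w_{ij}]$ be Hermitian with $w_{ii}\ge0$ for all $i$. Let a single neuron $m$ be updated by (3), or by any other fixed rule satisfying (4). Then

$$
\Delta E=E(\vec s\,')-E(\vec s)\le0.
$$

If $\vec s\,'\ne\vec s$, equality holds exactly when $w_{mm}=0$ and the update occurs at a tie.

The complete proof is given in the Appendix.

It follows that the assertion of [2], that $\Delta E=0$ only when $\vec s\,'=\vec s$, holds for a given network *if and only if* no neuron with zero self-coupling can change its state at a tie. Such a network never returns to a state it has left, so it changes state at most $K^N-1$ times. If every neuron is updated infinitely often, the last state is a fixed point. For Hermitian weights with a nonnegative diagonal, this covers the following cases.

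1. All self-couplings are positive. An example is the Hebb rule of [2], $w_{ij}=N^{-1}\sum_{\mu=1}^p\varepsilon_i^\mu\bar\varepsilon_j^\mu$ with $p\ge1$ patterns $\varepsilon^\mu\in S^N$, for which $w_{ii}=p/N$.
2. The input of a neuron with zero self-coupling is never zero and never lies midway in angle between two adjacent states. The maximizer in (4) is then unique for such neurons.
3. The update rule is modified so that a neuron keeps its state at a tie, as in [5]; compare also [4].

## IV. NECESSITY OF THE CORRECTION

The exception in Theorem 1 occurs for every $K\ge2$. The following example illustrates the failure found in [3]. Take

$$
N=2,\qquad w_{11}=w_{22}=0,\qquad w_{12}=\bar w_{21}=z^{1/2}.
$$

Rule (3) becomes $s'_1=zs_2$ for the first neuron and $s'_2=s_1$ for the second. Alternating updates give

$$
[1,1]\to[z,1]\to[z,z]\to[z^2,z]\to\cdots\to[1,1]. \tag{6}
$$

This cycle has $2K$ states, all of energy $-\cos(\pi/K)$. No input vanishes, so the convention for $h_m=0$ plays no part. A neuron updated out of turn keeps its state, so the cycle persists under every schedule that selects both neurons infinitely often. Thus the printed equality clause of [2] cannot be proved for all nonnegative diagonals.

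## V. CONCLUSIONS

For Hermitian weights with a nonnegative diagonal, the asynchronous energy inequality and its equality case follow from one identity and one geometric fact used twice. The proof needs no phase increments or trigonometric identities, no subtraction of quadratic forms, and no second-order term.

The ingredients are familiar. Property (4) is the principle used in [4] and [5], and the constancy of the diagonal energy terms for states of unit magnitude is standard. Identity (7) below says that the neuron minimizes the energy plus a penalty that is smallest at its old state. The final comparison is therefore the usual descent argument for proximal methods [9]. The classical increment formula can be recovered from (7) by subtraction, and the simplification over that already short route is that the formula is never needed.

## APPENDIX
## PROOF OF THE ENERGY INEQUALITY AND ITS EQUALITY CASE (THEOREM 1)

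Fix $s_m$ and $h_m$ at their values before the update. Let $E_m(x)$ be the energy when neuron $m$ is placed in the state $x\in S$ and the other neurons are unchanged.

In the double sum (5), the $(m,m)$ term is constant because $|x|=1$. By (2), the rest of row $m$ sums to $\bar x(h_m-w_{mm}s_m)$. By Hermitian symmetry, the rest of column $m$ sums to its conjugate. No other term contains $x$, so

$$
E_m(x)=\text{const}-\langle x,h_m\rangle+w_{mm}\langle x,s_m\rangle. \tag{7}
$$

If $s'_m=s_m$, there is nothing to prove. Otherwise, as $x$ passes from $s_m$ to $s'_m$, the first scalar product *arrives at* its maximum, by (4). The second *leaves* its maximum, which is attained only at $x=s_m$. Since $w_{mm}\ge0$, neither term of (7) increases, and so $\Delta E\le0$.

Equality requires both terms to stay unchanged. The first does so exactly at a tie, and the second exactly when $w_{mm}=0$. ∎

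## REFERENCES

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[2] S. Jankowski, A. Lozowski, and J. M. Zurada, "Complex-valued multistate neural associative memory," *IEEE Trans. Neural Networks*, vol. 7, no. 6, pp. 1491–1496, 1996.

[3] W. Zhou and J. M. Zurada, 2014; result cited as reported in [4, Sec. 1.1].

[4] F. Z. de Castro and M. E. Valle, "A broad class of discrete-time hypercomplex-valued Hopfield neural networks," *Neural Networks*, vol. 122, pp. 54–67, 2020; arXiv:1902.05478.

[5] B. V. Kryzhanovsky, L. B. Litinskii, and A. L. Mikaelyan, "Parametrical neural network," arXiv:cond-mat/0212541, 2002.

[6] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, pp. 261–277, 1985.

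[7] J. Bruck, "On the convergence properties of the Hopfield model," *Proc. IEEE*, vol. 78, no. 10, pp. 1579–1585, 1990.

[8] G. Stomfai, Ł. Sienkiewicz, and B. Rychalska, "Multidimensional Hopfield networks for clustering," arXiv:2310.07239, 2023.

[9] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.
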